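# Second-Order Online Learning on Graphs in Polylogarithmic Time via Tree Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order online learning with the Laplacian kernel of an $n$-node graph takes $O(n^2)$ time per round. The usual remedy is a low-rank approximation, which discards every labeling outside the span of a few eigenvectors. We show that the graph can instead be replaced by a tree, and no labeling is discarded. Every weighted graph has a tree of depth $O(\log n)$ whose kernel dominates the graph kernel, and whose information gain on every node sequence is at most $\log^{3+o(1)}n$ times that of the graph. A factor $\Omega(\log n)$ is unavoidable. For polynomially bounded weights, a tree with a larger polylogarithmic factor can be built in nearly linear time. Consequently, the min-max regret of online regression on any graph is attainable, up to logarithmic factors, in polylogarithmic time per round against an adaptive adversary. The same tree gives an equally fast classifier for bandit feedback.

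## 1 Introduction

Online node classification is commonly solved by running a linear learner on features of the inverse graph Laplacian [Herbster and Pontil, 2006]. Second-order learners, such as the last-step min-max forecaster [Forster, 1999; Azoury and Warmuth, 2001; Vovk, 2001], are attractive here. Their regret is the log-determinant of the Gram matrix, called the *information gain*, rather than its trace. However, they take $O(n^2)$ time per round. For this reason Yang *et al.* [2018], like Gu and Han [2014], keep only $d$ eigenvectors. A round then takes $O(d^2)$ time, but the guarantee covers only the span of those eigenvectors. Nyström methods [Calandriello *et al.*, 2017; Jézéquel *et al.*, 2019] keep the whole function class, but their time per round is at least quadratic in the effective dimension, which for a graph is often a power of $n$. Faster methods give other guarantees. The local approximation of Zhou *et al.* [2023] has a regret bound of order $\sqrt n$ or more, and spanning-tree predictors [Cesa-Bianchi *et al.*, 2013] have mistake bounds in terms of the cutsize. To our knowledge, no published algorithm approaches the second-order regret on general graphs in polylogarithmic time per round.

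In this paper we obtain such an algorithm from a structural theorem. Second-order bounds depend on a kernel through two quantities: the norm of the comparator and the information gain. We construct a single tree that increases no comparator's norm and increases no sequence's information gain by more than a polylogarithmic factor. Exact second-order updates on this tree touch only one root path. The result plays the role for Laplacian regression that the decomposition of Räcke [2002] plays for cuts.

Several earlier ideas enter the proof. Random elimination with matrix martingales comes from Kyng and Sachdeva [2016]. Hierarchies built from a random order come from Fakcharoenphol *et al.* [2004], and the repeated removal of well-served points from Mendel and Naor [2007]. Our covering condition is that of a clan embedding [Filtser and Le, 2021]. Metric embeddings of this kind do not control the Laplacian norm. Spectrally thin trees [Anari and Oveis Gharan, 2015; Kyng and Song, 2018] control the norm, but not the information gain. We need both properties in one tree.

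**Notation.** We write $\mathbf A\preceq\mathbf B$ for the semidefinite order. Logarithms are natural. Let $W$ be the ratio of the largest to the smallest edge weight, and let $\ell=\log(nW)$. The notation $\tilde O$ hides powers of $\ell$. "With high probability" means with probability $1-(nW)^{-c}$ for any fixed $c$. Running time counts arithmetic operations.

## 2 Framework of Graph Node Classification

Let $V$ be a set of $n$ nodes with edge weights (conductances) $c_{xy}$ and Laplacian $\mathbf L$. We add a *ground* node $o$, joined to some nodes by conductances $c_{xo}$. We assume that the resulting graph is connected and denote its number of edges by $m$. Put
$$\mathbf M=\mathbf L+\mathrm{diag}(c_{xo}),\qquad \mathbf P=\mathbf M^{-1},\qquad \mathcal E(f)=f^\top\mathbf Mf .$$
Functions on $V$ are extended by $f(o)=0$. Grounding one node of a connected graph gives a kernel $\mathbf P$ that differs from $\mathbf L^\dagger$ by a matrix of rank at most two. Grounding all nodes equally gives the kernel $(\mathbf L+\lambda\mathbf I)^{-1}$ of Valko *et al.* [2014].

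The effective resistance $R$ is a metric on $V\cup\{o\}$, with $R(x,z)=P_{xx}+P_{zz}-2P_{xz}$ and $R(x,o)=P_{xx}$. We use standard facts on electrical networks from Lyons and Peres [2016].

Let $\mathbf Q$ be a kernel on $V$, let $\mu\in\mathbb R^V_{\ge0}$, and let $\mathbf D=\mathrm{diag}(\mu)$. In terms of the eigenvalues $\sigma_i$ of $\mathbf D^{1/2}\mathbf Q\mathbf D^{1/2}$, the *information gain* and the *effective dimension* are
$$\gamma_{\mathbf Q}(\mu)=\sum_i\log(1+\sigma_i),\qquad d_{\mathbf Q}(\mu)=\sum_i\frac{\sigma_i}{1+\sigma_i}.$$
They satisfy $d_{\mathbf Q}\le\gamma_{\mathbf Q}$ and $\gamma_{\mathbf Q}(\mu)=\int_0^1d_{\mathbf Q}(t\mu)\,dt/t$.

### 2.1 Tree Approximation

Consider a tree rooted at $o$ that contains $V$ and possibly further nodes. Each node $u\ne o$ has a parent $\pi(u)$ and an edge length $r_u>0$. The *tree kernel* $Q_{xy}$ is the length of the common part of the root paths of $x,y\in V$. It is the restriction to $V$ of the inverse grounded Laplacian of the tree, with conductances $1/r_u$. Hence
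$$f^\top\mathbf Q^{-1}f=\min\sum_{u\neq o}\frac{(f(u)-f(\pi(u)))^2}{r_u},\tag{1}$$
where the minimum is over all extensions of $f$ to the tree.

**Definition 1** *A tree is a $\kappa$-surrogate of the graph if its kernel satisfies $\mathbf Q\succeq\mathbf P$, and $d_{\mathbf Q}(\mu)\le\kappa\,d_{\mathbf P}(\mu)$ for every $\mu\ge0$.*

For a $\kappa$-surrogate, all $f$ and all $\mu$ satisfy
$$f^\top\mathbf Q^{-1}f\le\mathcal E(f),\qquad \gamma_{\mathbf P}(\mu)\le\gamma_{\mathbf Q}(\mu)\le\kappa\,\gamma_{\mathbf P}(\mu).\tag{2}$$

**Theorem 1**

*(a) Every graph, whatever its weights, has a $\kappa$-surrogate with $\kappa=O(\log^3n\,(\log\log n)^2)$, with $O(n)$ nodes and depth $O(\log n)$. It can be found in expected polynomial time.*

*(b) In time $\tilde O(m)$ one can find, with high probability, a $\kappa$-surrogate with $\kappa=O(\ell^9)$, with $n+1$ nodes and depth $O(\ell^2)$.*

*(c) On the square grid grounded at a corner, with unit weights, every tree kernel $\mathbf Q\succeq\mathbf P$ has $d_{\mathbf Q}(\mu)=\Omega(\log n)\,\gamma_{\mathbf P}(\mu)$ for $\mu=n^{-1/2}\mathbf 1$. Thus $\kappa=\Omega(\log n)$ is necessary.*

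The proof is given in Section 4.

**Remark.** One tree serves all comparators, all node sequences and all regularization parameters. The adversary may therefore know the tree. The tree need not be a subgraph of the graph.

## 3 Online Learning on Graphs

Fix a $\kappa$-surrogate of depth $\Delta$ and a parameter $b>0$. The nodes $x_1,\dots,x_T$ may repeat and may be chosen adaptively. Let $\mu_x$ be the number of times that $x$ appears, and let $K$ be the number of classes.

### 3.1 Online Learning with Full Label Feedback

In round $t$ the learner sees $x_t$, predicts $\hat{\mathbf y}_t\in\mathbb R^K$, and receives $\mathbf y_t$ with $\|\mathbf y_t\|\le1$. Its regularized regret is
$$\mathrm{Reg}_T=\sum_t\|\hat{\mathbf y}_t-\mathbf y_t\|^2-\min_{\mathbf F\in\mathbb R^{n\times K}}\Big(\sum_t\|\mathbf F_{x_t}-\mathbf y_t\|^2+b\,\mathrm{tr}(\mathbf F^\top\mathbf M\mathbf F)\Big).$$

Algorithm 1 runs the last-step min-max forecaster on the tree by message passing, as in Delcher *et al.* [1996]. Each node stores $A_u\in\mathbb R$ and $\mathbf B_u\in\mathbb R^K$, initially zero. We write $\eta_u=1/(1+r_uA_u/b)$.

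> **Algorithm 1** Second-order prediction on the tree
>
> ADD$(x,a,\mathbf y)$: Add $(a,\mathbf y)$ to $(A_x,\mathbf B_x)$. Going up from $x$, add the change of $(\eta_uA_u,\eta_u\mathbf B_u)$ to the pair stored at $\pi(u)$.
>
> VALUE$(x)$: Set $\phi_o=\mathbf 0$. Going down to $x$, set $\phi_u=\eta_u(\phi_{\pi(u)}+r_u\mathbf B_u/b)$. Return $\phi_x$.
>
> **Round $t$:** Call ADD$(x_t,1,\mathbf 0)$. Predict VALUE$(x_t)$. Receive $\mathbf y_t$ and call ADD$(x_t,0,\mathbf y_t)$.

**Theorem 2** *Algorithm 1 takes $O(K\Delta)$ time per round, and on every sequence*
$$\mathrm{Reg}_T\le\kappa\,\gamma_{\mathbf P}(\mu/b).$$
*Conversely, for every learner and every fixed node sequence, some labels force $\mathbb E\,\mathrm{Reg}_T\ge d_{\mathbf P}(\mu/b)$.*

**Proof.** Consider the objective
$$b\sum_{u\ne o}\frac{\|\phi_u-\phi_{\pi(u)}\|^2}{r_u}+\sum_{s<t}\|\phi_{x_s}-\mathbf y_s\|^2+\|\phi_{x_t}\|^2 .$$
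Minimizing over the strict descendants of $u$ leaves a contribution $A_u\|\phi_u\|^2-2\langle\mathbf B_u,\phi_u\rangle$, up to a constant. Indeed, minimizing next over $\phi_u$ gives the formula in VALUE and passes $(\eta_uA_u,\eta_u\mathbf B_u)$ to the parent, so the claim follows by induction.

Thus the algorithm is exactly the Vovk–Azoury–Warmuth forecaster for features $\psi_x$ with Gram matrix $\mathbf Q$. Put $\mathbf A_t=b\mathbf I+\sum_{s\le t}\psi_{x_s}\psi_{x_s}^\top$. The regularized regret of that forecaster [Azoury and Warmuth, 2001; Vovk, 2001], summed over the $K$ outputs, is at most
$$\sum_t\|\mathbf y_t\|^2\,\psi_{x_t}^\top\mathbf A_t^{-1}\psi_{x_t}\le\log\det(\mathbf A_T/b)=\gamma_{\mathbf Q}(\mu/b).$$
Now apply (2).

For the converse, let $\mathbf y_t=\pm\mathbf e_1$ with independent uniform signs. The learner's expected loss is at least $T$. If $\mathbf P_T$ is the Gram matrix of the sequence, the expected minimum in $\mathrm{Reg}_T$ is $\mathrm{tr}\,(\mathbf I+\mathbf P_T/b)^{-1}=T-d_{\mathbf P}(\mu/b)$. □

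**Remark.** Since $\log(1+\sigma)\le\frac{\sigma}{1+\sigma}(1+\log(1+\sigma))$, the two bounds differ by a factor of at most $\kappa\,(1+\log(1+T\max_xP_{xx}/b))$. The algorithm is therefore min-max optimal up to logarithms on every graph and every node sequence. With Theorem 1(b), the total time, including preprocessing, is $\tilde O(m+K(n+T))$.

### 3.2 Online Learning with Bandit Feedback

The learner now predicts a class $i_t$ and sees only the bit $C_t=\mathbb I(i_t=y_t)$. As in Yang *et al.* [2018], the label is drawn from a fixed model, $\Pr(y_t=i\mid\text{past},x_t)=F_{x_t,i}$, independently of the learner's current draw. Here $\mathbf F$ is any row-stochastic matrix. We use the sampling rule of Foster and Rakhlin [2020] with a parameter $\xi>0$.

> **Algorithm 2** Bandit prediction on the tree
>
> Keep one scalar copy of Algorithm 1 for each class. In round $t$:
> 1. In each copy $i$, call ADD$(x_t,1,0)$, set $p_i=$ VALUE$(x_t)$, and call ADD$(x_t,-1,0)$.
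> 2. Let $i^*=\arg\max_ip_i$ and $g_i=p_{i^*}-p_i$. Set $q_i=1/(K+\xi g_i)$ for $i\ne i^*$, and give the remaining probability to $i^*$.
> 3. Draw $i_t\sim q$, observe $C_t$, and call ADD$(x_t,1,C_t)$ in copy $i_t$.

**Theorem 3** *Algorithm 2 takes $O(K\Delta)$ time per round. If $\Gamma\ge b\,\mathrm{tr}(\mathbf F^\top\mathbf M\mathbf F)+\kappa K\,\mathbb E\,\gamma_{\mathbf P}(\mu/(Kb))$ and $\xi=\sqrt{2KT/\Gamma}$, then*
$$\mathbb E\sum_t\big(\max_iF_{x_t,i}-F_{x_t,i_t}\big)\le\sqrt{8KT\,\Gamma}.$$

**Proof.** Fix a round, let $j$ be the best class, and put $e_i=p_i-F_{x_t,i}$. The expected regret of the round is
$$\sum_iq_ig_i+\sum_iq_ie_i-e_j-g_j.$$
The first sum is at most $(K-1)/\xi$. The second is at most $\frac\xi2\sum_iq_ie_i^2+\frac1{2\xi}$. Since $1/q_j\le K+\xi g_j$, we also have $-e_j-g_j\le\frac\xi2q_je_j^2+\frac K{2\xi}$. The total is at most $2K/\xi+\xi\sum_iq_ie_i^2$.

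The sum $\sum_iq_ie_i^2$ is the conditional mean of $(p_{i_t}-C_t)^2-(F_{x_t,i_t}-C_t)^2$. Apply Theorem 2 to each copy $i$ on the rounds where $i_t=i$, with node counts $\mu^i$. The function $\gamma_{\mathbf P}(\mu)=\log\det(\mathbf M+\mathbf D)-\log\det\mathbf M$ is concave, so $\sum_i\gamma_{\mathbf P}(\mu^i/b)\le K\gamma_{\mathbf P}(\mu/(Kb))$. The regret is therefore at most $2KT/\xi+\xi\Gamma$. □

**Remark.** The confidence width $v_x=\psi_x^\top\mathbf A_t^{-1}\psi_x$ is also available in $O(\Delta)$ time, from $v_o=0$ and $v_u=\eta_u^2v_{\pi(u)}+\eta_ur_u/b$. Upper-confidence and adaptive-margin rules can thus be run on the tree at the same cost.

## 4 Construction of the Tree

We first reduce the bound on the effective dimension to a metric condition. We then give the two constructions and the lower bound.

### 4.1 Effective Dimension and Facility Location

For any grounded graph, define
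$$\Phi(\mu)=\min_{Z\subseteq V}\Big(|Z|+\sum_x\mu_x\min_{z\in Z\cup\{o\}}R(x,z)\Big).$$

**Lemma 1** *For every $\mu\ge0$, $\;d_{\mathbf P}(\mu)\le\Phi(\mu)\le3d_{\mathbf P}(\mu)$.*

**Proof.** Take features $\varphi_x$ with Gram matrix $\mathbf P$, and put $\varphi_o=0$. Then $\|\varphi_x-\varphi_z\|^2=R(x,z)$. Let $\mathbf A=\sum_x\mu_x\varphi_x\varphi_x^\top$, and let $\Pi$ project onto the span of $\{\varphi_z:z\in Z\}$. The matrix $\mathbf A(\mathbf I+\mathbf A)^{-1}$ is dominated by both $\mathbf I$ and $\mathbf A$. Therefore
$$d_{\mathbf P}(\mu)\le\mathrm{tr}\,\Pi+\mathrm{tr}((\mathbf I-\Pi)\mathbf A)\le|Z|+\sum_x\mu_x\min_{z\in Z\cup\{o\}}R(x,z).$$

For the other inequality we use random rooted forests [Wilson, 1996; Avena and Gaudillière, 2018]. Add an extra edge of conductance $\mu_x$ from each $x$ to $o$. Draw a spanning tree with probability proportional to the product of its conductances, and let $Z$ be the set of nodes whose extra edge is used.

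By Wilson's algorithm, the path from $x$ to $o$ ends with the extra edge of $z$ with probability $p_{xz}$, where $\mathbf p=(\mathbf M+\mathbf D)^{-1}\mathbf D$. Assign $x$ to $z$ in this case, and to $o$ if no extra edge is on the path. Then $\mathbb E|Z|=\mathrm{tr}\,\mathbf p=d_{\mathbf P}(\mu)$. The expected assignment cost is
$$\sum_x\mu_xP_{xx}+\sum_{x,z}\mu_xp_{xz}P_{zz}-2\,\mathrm{tr}(\mathbf D\mathbf p\mathbf P).$$
Since $\mathbf D\mathbf p$ is symmetric and $\mathbf p$ is substochastic, $\sum_x\mu_xp_{xz}\le\mu_z$. The cost is thus at most
$$2\,\mathrm{tr}(\mathbf D(\mathbf I-\mathbf p)\mathbf P)=2\,\mathrm{tr}(\mathbf D(\mathbf M+\mathbf D)^{-1})=2d_{\mathbf P}(\mu).\qquad\square$$

In our trees, every additional node is a *copy* of a node of $V$, and $f$ takes the same value on a node and on its copies. We write $\mathrm{dist}$ for the distance in the tree.

**Lemma 2** *Suppose that a tree has the following two properties.*

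*(Thinness) $\sum_{u\ne o}(f(u)-f(\pi(u)))^2/r_u\le a\,\mathcal E(f)$ for all $f$.*

*(Covering) Each $z\in V\cup\{o\}$ has a set $\mathcal A(z)$ of at most $\beta$ tree nodes, with $\mathcal A(o)=\{o\}$, such that $\mathrm{dist}(x,\mathcal A(z))\le\alpha R(x,z)$ for all $x\in V$.*

*Then multiplying all lengths by $a$ gives a $\kappa$-surrogate with $\kappa=3\max(\beta,a\alpha)$.*

**Proof.** After scaling, (1) gives $\mathbf Q^{-1}\preceq\mathbf M$. The tree is itself a grounded graph whose resistance is its distance, so Lemma 1 applies to it, with $\mu$ extended by zero. Let $Z$ attain $\Phi(\mu)$ in the original graph, and open the facilities $\bigcup_{z\in Z}\mathcal A(z)$ in the tree. This gives $d_{\mathbf Q}(\mu)\le\max(\beta,a\alpha)\,\Phi(\mu)$, and $\Phi(\mu)\le3d_{\mathbf P}(\mu)$. □

### 4.2 Random Elimination

Consider the continuous-time walk with jump rates $c_{xy}$. For a node set $U\ni o$, let $P^U_{xy}$ be the expected time that the walk from $x$ spends at $y$ before hitting $U$. This matrix is the inverse of the submatrix of $\mathbf M$ indexed by $V\setminus U$. Define:

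- $\rho_U(x)=P^U_{xx}$, the effective resistance between $x$ and $U$;
- $h_{U,w}(x)$, the probability that the walk from $x$ first hits $U$ at $w$.

The Schur complement of the graph onto a node set is again a graph. It preserves resistances, and its energy is at most $\mathcal E$. In the Schur complement onto $U\cup\{x\}$, with $x\notin U$, the edge $xw$ has conductance $h_{U,w}(x)/\rho_U(x)$.

**Lemma 3** *Let $w\in U\setminus\{o\}$, $U'=U\setminus\{w\}$ and $x\notin U'$. Then*
$$\rho_{U'}(x)-\rho_U(x)=h_{U,w}(x)^2\rho_{U'}(w)=h_{U,w}(x)\,h_{U'\cup\{x\},x}(w)\,\rho_{U'}(x).\tag{3}$$
*Moreover, if $R(x,z)\le\rho_{U'}(x)/2$, then $h_{U,w}(z)\ge h_{U,w}(x)/2$.*

**Proof.** The strong Markov property and symmetry give
$$P^{U'}_{xw}=h_{U,w}(x)\rho_{U'}(w)=h_{U'\cup\{x\},x}(w)\rho_{U'}(x).$$
Substituting into $\rho_U(x)=\rho_{U'}(x)-(P^{U'}_{xw})^2/\rho_{U'}(w)$ gives (3).

The walk from $z$ hits $U'$ before $x$ with probability
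$$\frac{P^{U'}_{xx}-P^{U'}_{xz}}{\rho_{U'}(x)}\le\frac{P^{U'}_{xx}+P^{U'}_{zz}-2P^{U'}_{xz}}{\rho_{U'}(x)}\le\frac{R(x,z)}{\rho_{U'}(x)}\le\frac12 .$$
The first step uses $P^{U'}_{xz}\le P^{U'}_{zz}$, and the second is Rayleigh monotonicity. If the walk reaches $x$ first, it then hits $w$ before $U'$ with probability $h_{U,w}(x)$. □

Fix $X\subseteq V$ with $|X|=N$, and let $w_1,\dots,w_N$ be a uniformly random order of $X$. Put
$$w_0=o,\qquad S_k=\{w_0,\dots,w_k\},\qquad h_k=h_{S_k,w_k},\qquad \rho_k=\rho_{S_k},\qquad \rho_{-1}=\infty.$$
For $x=w_j$ and $1\le k\le j$, let $h'_k(x)=h_{S_{k-1}\cup\{x\},x}(w_k)$. By (3),
$$\delta_k(x):=1-\rho_k(x)/\rho_{k-1}(x)=h_k(x)h'_k(x).$$
For $0\le k<j$, let $\lambda_k(x)=h_k(x)R(x,w_k)/\rho_k(x)$. Note that $h_0(x)=h_j(x)=\lambda_0(x)=1$. Finally, set
$$H=\sum_{k\le n}\frac1k,\qquad \theta=\frac1{4H}.$$

**Lemma 4** *Fix $j$ and let $x=w_j$. For $1\le k<j$,*
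$$\mathbb E\,h_k(x)=\mathbb E\,h'_k(x)\le1/k,\qquad \mathbb E\,\lambda_k(x)\le2/k.$$

**Proof.** Given $S_k$ and $x$, the node $w_k$ is uniform in $S_k\setminus\{o\}$, and the hitting probabilities sum to one. Hence $\mathbb E\,h_k(x)\le1/k$. Exchanging $w_k$ and $w_j$ preserves the law of the order and turns $h_k(x)$ into $h'_k(x)$.

The number $\lambda_k(x)$ is conductance times effective resistance for the edge $xw_k$ in the Schur complement onto $S_k\cup\{x\}$. By Foster's theorem, these products sum to $k+1$ over all edges. Given this node set, $\{x,w_k\}$ is uniform among $\binom{k+1}2$ pairs. □

### 4.3 The Random-Walk Tree

From each $w_k$, $k\ge1$, run an independent walk. Let its parent $\pi(w_k)$ be the first node of $S_{k-1}$ that the walk hits, and give this edge the length $R(w_k,\pi(w_k))$. The result is a tree on $X\cup\{o\}$.

**Lemma 5** *With probability at least $0.99$, this tree satisfies the thinness inequality with $a=O(\log n)$, and $\sum_kh_k(z)=O(\log n)$ for all $z\in V$.*

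**Proof.** Let $\mathbf Y_k$ be adapted $n\times n$ matrices with $0\preceq\mathbf Y_k\preceq\mathbf I$ and $\mathbb E[\mathbf Y_k\mid\text{past}]\preceq(2/k)\mathbf I$. Since $e^{\mathbf Y_k}\preceq\mathbf I+2\mathbf Y_k$, the Golden–Thompson inequality and induction give $\mathbb E\,\mathrm{tr}\,e^{\sum_k\mathbf Y_k}\le ne^{4H}$. Hence
$$\Pr\Big(\big\|\textstyle\sum_k\mathbf Y_k\big\|\ge s\Big)\le ne^{4H-s}.\tag{4}$$

Reveal the pairs $(w_k,\pi(w_k))$ for $k=N,N-1,\dots,1$. Given the past, $S_k$ is known and $w_k$ is uniform in $S_k\setminus\{o\}$. Let $\tilde c$ be the conductances of the Schur complement onto $S_k$. The parent is $u$ with probability $\tilde c_{w_ku}\,\rho_{k-1}(w_k)$, and $R(w_k,u)\ge\rho_{k-1}(w_k)$. The thinness term of $w_k$ therefore has conditional mean at most
$$\frac1k\sum_{w,u\in S_k}\tilde c_{wu}(f(w)-f(u))^2\le\frac2k\,\mathcal E(f).$$
The term itself is at most $\mathcal E(f)$, because $(f(w)-f(u))^2\le R(w,u)\mathcal E(f)$. Apply (4) to these quadratic forms, conjugated by $\mathbf M^{-1/2}$.

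For fixed $z$, the scalar $h_k(z)\in[0,1]$ has conditional mean at most $1/k$. Apply (4) again and take a union bound over $z$. □

We count each node among its own ancestors. Let $\alpha=C\log n\,(\log\log n)^2$ for a large constant $C$. Call $x\in X$ *good* if it has at most $10(H+2)$ ancestors and, for every $r>0$, it has an ancestor $w_k$ with
$$h_k(x)\ge\theta,\qquad\rho_{k-1}(x)\ge2r,\qquad\mathrm{dist}(x,w_k)\le\alpha r.\tag{5}$$
By Lemma 3, such an ancestor is also a likely hitting point for every node within resistance $r$ of $x$. This is what will give the covering property.

**Lemma 6** *For each $j$, the node $x=w_j$ is good with probability at least $0.6$.*

**Proof.** We omit the argument $x$. Given the order, run a single walk from $x$. Call $k\le j$ a *record* if the walk first hits $S_k$ at $w_k$. This has probability $h_k$. By the strong Markov property, the set of records has the same law as the set of ancestors of $x$, so we identify the two. By Lemma 4, the expected number of records is at most $H+2$. With probability at least $0.9$ there are at most $10(H+2)$.

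Let $\tau_k$ be the time spent at $x$ before hitting $S_k$, with $\tau_j=0$ and $\tau_{-1}=\infty$. For $0\le k<j$, the time $\tau_k$ is exponential with mean $\rho_k$. It is independent of where $S_k$ is hit, since that depends only on the last excursion from $x$.

For $t>0$, let $J(t)$ be the index $k$ with $\tau_k\le t<\tau_{k-1}$. It is always a record. Given the order,
$$\Pr(J(t)=k)=e^{-t/\rho_{k-1}}-e^{-t/\rho_k},$$
where $e^{-t/0}=0$.

*Few times are bad.* Put $\omega=\log(8H)$. Call $t$ bad if $k=J(t)$ has $h_k<\theta$ or $t>\omega\rho_{k-1}$. We measure sets of times by $dt/t$.

An index with $h_k<\theta$ has $1\le k<j$ and $\delta_k\le1/4$. By Frullani's integral, its expected contribution is
$$\log(\rho_{k-1}/\rho_k)\le2\delta_k\le2\theta h'_k .$$
For $1\le k\le j$, the times with $J(t)=k$ and $t>\omega\rho_{k-1}$ have expected measure
$$\int_\omega^{\omega\rho_{k-1}/\rho_k}e^{-u}\frac{du}u\le e^{-\omega}\min\{1,-\log(1-\delta_k)\}\le2e^{-\omega}h_k .$$
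Averaging over the order with Lemma 4, the bad times have expected measure at most $2\theta H+2e^{-\omega}(H+1)\le1$. With probability at least $0.9$ their measure is at most $10$.

*Paths are short.* Define
$$\zeta=\sum_{\text{records }i<j}\frac{R(x,w_i)}{\tau_i},\qquad\epsilon=\frac1{20H}.$$
The probability that some record $i<j$ has $\tau_i<\epsilon\rho_i$ is at most $\epsilon(H+1)\le0.1$. The terms with $\tau_i\ge\epsilon\rho_i$ have total expectation
$$\sum_{0\le i<j}\mathbb E\lambda_i\int_\epsilon^\infty e^{-u}\frac{du}u\le(1+2H)(1+\log(1/\epsilon)).$$
So $\zeta=O(\log n\log\log n)$ with probability at least $0.8$.

All three conclusions hold together with probability at least $0.6$. Given $r>0$, the interval $[2\omega r,\,2e^{11}\omega r]$ has measure $11$ and so contains a time $t$ that is not bad. The record $k=J(t)$ has $h_k\ge\theta$ and $\rho_{k-1}\ge t/\omega\ge2r$. Every $i\ge k$ has $\tau_i\le t$. The triangle inequality for $R$ then gives
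$$\mathrm{dist}(x,w_k)\le2\sum_{\text{records }k\le i<j}R(x,w_i)\le2t\zeta\le\alpha r.\qquad\square$$

**Proof of Theorem 1(a).** Start with $X=V$. By Lemma 6, at least a third of $X$ is good with probability at least $0.4$. Resample until this event and the conclusions of Lemma 5 hold. All of them can be checked, and the parents can be sampled, in polynomial time by linear algebra.

Keep the good nodes and their ancestors, treating the kept nodes that are not good as copies. Remove the good nodes from $X$ and repeat. After $O(\log n)$ rounds $X$ is empty. Join the trees at $o$. The result has at most $3n+1$ nodes and depth $O(\log n)$, and it is thin with $a=O(\log^2n)$.

For $z\in V$, let $\mathcal A(z)$ consist of $z$, $o$, and the kept nodes $w_k$ of all rounds that have $h_k(z)\ge\theta/2$. By Lemma 5, $\beta=O(\log^3n)$.

For $x\ne z$, use (5) with $r=R(x,z)$ in the round where $x$ is good. Either $k=0$, or Lemma 3 gives $h_k(z)\ge\theta/2$. In both cases $w_k\in\mathcal A(z)$. For $z=o$, the condition $\rho_{k-1}(x)\ge2R(x,o)=2\rho_0(x)$ forces $k=0$. Lemma 2 now gives $\kappa=O(\log^3n\,(\log\log n)^2)$. □

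### 4.4 Construction in Nearly Linear Time

We now avoid simulating the walks. We use three published algorithms. Each runs in time nearly linear in its input size and succeeds with high probability.

- **(P1)** Given a connected graph and a node set $C$, compute a graph on $C$ with at most $\tau|C|$ edges, $\tau=O(\ell)$, whose Laplacian is within a factor $1.1$ of the Schur complement onto $C$ [Durfee *et al.*, 2017, Theorem 2.2].
- **(P2)** Estimate the effective resistances of a given list of pairs within a factor $1.1$ [Spielman and Srivastava, 2011].
- **(P3)** Sample a spanning tree with probability proportional to the product of its conductances, up to total variation error $(nW)^{-c}$ for any fixed $c$ [Anari *et al.*, 2021, Theorem 2].

Fix a scale $r>0$. Call $w\in U\setminus\{o\}$ an *anchor of $x$ in $U$* if
$$h_{U,w}(x)\ge\theta,\qquad\rho_U(x)\le2r,\qquad\rho_{U\setminus\{w\}}(x)\ge r.$$

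**Lemma 7** *Suppose $R(x,o)>2r$ for all $x\in X$. Draw $k\in\{1,\dots,|X|\}$ with probability proportional to $1/k$, and let $U$ consist of $o$ and a uniform $k$-subset of $X$. Then the expected fraction of $X$ that has an anchor in $U$ is at least $\theta$.*

**Proof.** Take a random order of $X$ and let $x=w_j$. The sequence $\rho_k(x)$ decreases from above $2r$ to $0$. The indices with $\rho_k(x)\le2r$ and $\rho_{k-1}(x)\ge r$ form an interval on which $\prod(1-\delta_k)<1/2$. Hence $\sum\delta_k>1/2$ on this interval.

By Lemma 4, the indices with $h_k(x)<\theta$ contribute at most $\theta H=1/4$ in expectation. Since $\delta_k\le h_k$, averaging over $j$ gives
$$\frac1{|X|}\sum_{x\in X}\sum_{k\ge1}\mathbb E\big[h_k(x)\,\mathbb I(w_k\text{ is an anchor of }x\text{ in }S_k)\big]\ge\frac14 .$$
Given $S_k$, the term in brackets has mean at most $1/k$, and it is zero unless $x$ has an anchor in $S_k$. Dividing by $\sum_{k\le|X|}1/k\le H$ proves the claim. □

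**Lemma 8** *Let $r>0$ and $X\subseteq V$. In time $\tilde O(m)$, with high probability, we can partition $X$ into groups and give each group a connected subgraph, its* piece, *with the following properties.*

1. *One* ground group *contains every $x\in X$ with $R(x,o)\le2r$. Every other group has its own pair $(U,w)$, where $U$ is one of $O(\ell^2)$ sets. Its members satisfy $h_{U,w}(x)\ge\theta/2$ and $\rho_{U\setminus\{w\}}(x)\ge r/4$.*
2. *Each group has resistance diameter at most $24r/\theta$ inside its piece. For the ground group this also holds with $o$ added.*
3. *Each edge lies in $O(\ell^3)$ pieces.*

**Proof.** Use (P2) to form a ground group that contains all $x\in X$ with $R(x,o)\le2r$, and none with $R(x,o)>3r$. Its piece is the whole graph. The other nodes are assigned in rounds.

In each round, draw $U$ from the unassigned nodes as in Lemma 7. Contract $U$, keeping parallel edges, and sample $O(\ell/\theta^2)$ spanning trees by (P3). By Wilson's algorithm, the tree path from $y$ enters $U$ at $w$ with probability $h_{U,w}(y)$. The empirical frequencies $\hat h_w(y)$ sum to one over $w$, and with high probability all have error at most $\theta/16$.

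Estimate $\rho_U(x)$ by (P2) in the contracted graph. Estimate $1/\rho_{U\setminus\{w\}}(w)$, which is the weighted degree of $w$ in the Schur complement onto $U$, by (P1). For each pair with $\hat h_w(x)\ge3\theta/4$, the first equality in (3) then gives $\rho_{U\setminus\{w\}}(x)$ within a factor $2$. We thus have a test that accepts every anchor, and accepts only pairs with
$$h_{U,w}(x)\ge\theta/2,\qquad\rho_U(x)\le3r,\qquad\rho_{U\setminus\{w\}}(x)\ge r/4 .$$
Each unassigned $x$ with an accepted pair joins the group of one such $(U,w)$. By Lemma 7, $O(\ell^2)$ rounds assign all nodes with high probability. This proves property 1.

Let $V_w=\{y:\hat h_w(y)\ge\theta/8\}$. The piece of $(U,w)$ is the component of $w$ in the subgraph induced by $V_w$. In one round, each node lies in at most $8/\theta$ of these sets. This proves property 3.

For property 2, let $x\ne w$ be a member of the group, and let $Y$ consist of $w$ and all nodes outside $V_w$. Then $Y\supseteq U$, and $h_{U,w}<\theta/4$ on $Y\setminus\{w\}$. Stopping the walk at $Y$ gives $h_{Y,w}(x)\ge h_{U,w}(x)-\theta/4\ge\theta/4$. In the Schur complement onto $Y\cup\{x\}$, the edge $xw$ therefore has conductance
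$$\frac{h_{Y,w}(x)}{\rho_Y(x)}\ge\frac{\theta}{4\rho_U(x)}\ge\frac\theta{12r}.$$

This conductance is a sum over the walks from $x$ to $w$ whose interior nodes lie in $V_w\setminus\{x,w\}$. Each walk contributes the product of its edge conductances, divided by the product of the weighted degrees of its interior nodes. Replacing these degrees by the smaller degrees in the induced subgraph increases the sum, and turns it into the effective conductance between $x$ and $w$ in that subgraph. So every member is within resistance $12r/\theta$ of $w$ inside the piece. □

**Lemma 9** *Let $C$ have resistance diameter at most $s$ in a connected subgraph with energy $\mathcal E'$. In time nearly linear in the size of the subgraph, with high probability, we can find a tree on $C$ whose paths have $O(\ell)$ edges and which satisfies*
$$\sum_{xy\text{ in the tree}}(f(x)-f(y))^2\le O(\ell^2)\,s\,\mathcal E'(f)\quad\text{for all }f.$$

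**Proof.** We use Borůvka-type steps. While $|C|\ge2$, apply (P1) to $C$ in the subgraph. Every node of the output has weighted degree at least $1/(2s)$. At least half of the nodes have at most $4\tau$ incident edges, and hence have an edge of conductance at least $1/(8\tau s)$.

Take a spanning forest of the edges with at least this conductance, and two-color each component that has an edge. Remove the larger color class of each such component from $C$, attaching each removed node to a forest neighbor. At least a quarter of $C$ is removed. The attaching edges are distinct, so they contribute at most $16\tau s\,\mathcal E'(f)$. There are $O(\ell)$ steps. □

**Proof of Theorem 1(b).** Let $c_{\max}$ and $c_{\min}$ be the extreme edge weights. Resistances between distinct nodes lie in $[1/(nc_{\max}),\,n/c_{\min}]$. Put
$$\Lambda=768/\theta,\qquad r_j=\Lambda^j/(nc_{\max}),\qquad X_0=V.$$

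In stage $j$, apply Lemma 8 to $X_j$ at scale $r_j$. Then apply Lemma 9 to each group inside its piece, adding $o$ to the ground group. Give all new edges the length $r_j$. Root the tree of the ground group at $o$, and root the other trees arbitrarily. These other roots form $X_{j+1}$. After $O(\ell)$ stages every remaining node is in the ground group. We obtain a tree on $V\cup\{o\}$ of depth $O(\ell^2)$, in time $\tilde O(m)$.

*Thinness.* A group contributes $O(\ell^2)\cdot24/\theta=O(\ell^3)$ times the energy of its piece. Each edge lies in $O(\ell^3)$ pieces per stage. Hence $a=O(\ell^7)$.

*Covering.* For $z\in V$, let $\mathcal A(z)$ consist of $z$, $o$, and the roots of all groups, from all stages, whose pair has $h_{U,w}(z)\ge\theta/4$. Each set $U$ gives at most $4/\theta$ roots, so $\beta=O(\ell^4)$.

Let $x\in V$ and $z\in V\cup\{o\}$ be distinct, and let $j$ be the first index with $r_j\ge16R(x,z)$. Then $j\ge1$ and $r_j\le16\Lambda R(x,z)$. The edges above $x$ created in stages $0,\dots,j$ have total length $O(\ell r_j)=O(\ell^2)R(x,z)$. It suffices to show that they lead to $\mathcal A(z)$.

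This is clear if they lead to $o$. Otherwise, let $x_j$ be the ancestor of $x$ that enters stage $j$. It belongs to a group with some pair $(U,w)$. By property 2 and Rayleigh monotonicity,
$$R(x,x_j)\le\sum_{i<j}\frac{24r_i}\theta\le\frac{r_j}{16},\qquad\text{so}\qquad R(x_j,z)\le\frac{r_j}8 .$$
If $z=o$, this would put $x_j$ in the ground group, so $z\ne o$. Property 1 and Lemma 3 now give $h_{U,w}(z)\ge\theta/4$, and the root of this group lies in $\mathcal A(z)$. Thus $\alpha=O(\ell^2)$, and Lemma 2 gives $\kappa=O(\ell^9)$. □

### 4.5 Lower Bound

The argument is a discrete form of the divergence of planar branched transport at the critical exponent [Bernot *et al.*, 2009].

**Proof of Theorem 1(c).** On the grid, $R(x,o)=O(\log n)$ for all $x$. Hence $\gamma_{\mathbf P}(\mu)\le n^{-1/2}\,\mathrm{tr}\,\mathbf P=O(\sqrt n\log n)$. By Lemma 1 applied to the tree, some set $Z$ of tree nodes satisfies
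$$3d_{\mathbf Q}(\mu)\ge|Z|+n^{-1/2}\sum_x\mathrm{dist}(x,Z\cup\{o\}).$$
We may assume $|Z|\le n^{2/3}$, since otherwise we are done.

Place the grounded corner at the origin. The two coordinate functions each have energy at most $n$. By (1) and $\mathbf Q\succeq\mathbf P$, they extend to a drawing of the tree in the plane whose edges have Euclidean lengths $l_e$ with $\sum_el_e^2/r_e\le2n$.

Route each grid node along the tree to its nearest node of $Z\cup\{o\}$, breaking ties consistently. Let $k_e$ be the number of routes through $e$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_el_e\sqrt{k_e}\Big)^2\le2n\sum_er_ek_e=2n\sum_x\mathrm{dist}(x,Z\cup\{o\}).\tag{6}$$

Fix a power of two $q$ with $1\le q\le n^{1/8}$. The loads $k_e$ do not decrease along a route. So the edges with $k_e>q^2$, together with $Z\cup\{o\}$, form at most $|Z|+1$ connected sets. Let $\Lambda_q$ be their total Euclidean length. The number of grid nodes within distance $q$ of these sets is
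$$O\big(q\Lambda_q+(|Z|+1)q^2\big)=O(q\Lambda_q)+o(n).$$
Hence either $q\Lambda_q=\Omega(n)$, or half of the routes travel a distance at least $q$ on edges with $k_e\le q^2$. In both cases,
$$\sum_el_e\min(q,k_e/q)=\Omega(n).$$

Sum over the $\Omega(\log n)$ values of $q$, using $\sum_q\min(q,k/q)\le4\sqrt k$. This gives $\sum_el_e\sqrt{k_e}=\Omega(n\log n)$. By (6), the distances sum to $\Omega(n\log^2n)$. Therefore $d_{\mathbf Q}(\mu)=\Omega(\sqrt n\log^2n)$. □

## 5 Conclusion and Future Work

We have shown that every graph can be replaced by a shallow tree for the purposes of second-order online learning. There are three main results: (i) a single tree kernel dominates the graph kernel and matches its information gain on all sequences within a factor $\log^{3+o(1)}n$, while a factor $\log n$ is necessary; (ii) a tree with a polylogarithmic factor can be built in nearly linear time; (iii) online regression and bandit classification with the untruncated Laplacian can then be run in polylogarithmic time per round, with nearly min-max regret in the regression case.

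The results are theoretical, and the exponent in Theorem 1(b) is too large to predict practical performance. It remains open to close the gap between $\log n$ and $\log^{3+o(1)}n$, and to build the random-walk tree itself in nearly linear time. Our lower bound concerns tree kernels only, so another fast learner might come within a constant factor of the information gain.
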